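# Unidirectional Destination Cooperation Gains Half a Degree of Freedom in Cognitive Radio Channels with Fractional Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how much capacity is gained when the cognitive receiver relays for the primary user. The channel is real Gaussian, its links are time-invariant filters, and the relay is strictly causal. The senders have power $P$ and the relay has power $Q\in[1,P]$. If the link responses and the channel determinant are bounded above and away from zero, we determine the capacity region to within a gap that depends only on these bounds. The cooperation gain is the logarithm of a Wiener prediction error, which we evaluate in closed form for single-path links. If the relayed path is late by a whole number of symbols, the gain is bounded. If it is late by any fixed noninteger amount, the gain is $\frac14\log Q+O(\log\log Q)$, so at $Q=P$ the channel has $3/2$ degrees of freedom instead of one. For finitely many paths per link, the only possible values are $1$, $3/2$ and $2$. We also obtain the approximate capacity region, and the value $3/2$, for the interference channel without cognition when both receivers relay over memoryless links at power $P$.

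## I. Introduction

In the interference channel with degraded message sets (IC-DMS), a cognitive sender knows the primary message in advance. Chu [1] allowed the cognitive receiver to transmit as well, which gives the IC-DMS with unidirectional destination cooperation (IC-DMS-UDC). He asked how much capacity this adds, and gave a partial-decode-and-forward region with a numerical example. Larger regions, outer bounds, and capacity results for degraded and semi-deterministic classes followed in [2], [3].

Results on related Gaussian channels suggest that the gain is negligible at high power. The Gaussian IC-DMS, whose capacity is known to within a constant [4], has one degree of freedom. Høst-Madsen and Nosratinia [5] showed that the two-user interference channel keeps one degree of freedom under in-band cooperation. Cadambe and Jafar [6] extended this negative result to fully connected networks with relays and feedback. Prabhakaran and Viswanath [7] found the sum capacity with destination cooperation to within a constant. All of these works use memoryless links, so the signals arrive aligned to the same symbol clock.

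In this paper we show that the negative conclusion depends on that alignment. Suppose that each link is a single path, the gains are nondegenerate, and all powers equal $P$. Let the path from sender 2 through receiver 2 reach receiver 1 later than the direct path by $\theta$ symbols, processing time included. For a positive integer $\theta$, the sum capacity is $\frac12\log P+O(1)$. For every fixed noninteger $\theta$, however large, it is

$$\tfrac34\log P-\left(\theta-\tfrac12\right)\log\log P+O(1).$$

Neither cognition nor one-way cooperation gives this gain alone. The formula is a special case of our main result, a constant-gap capacity region for links with general filters.

In our scheme, receiver 2 rounds its samples, passes them through a causal filter that may be unstable, and transmits the result modulo a constant. Sender 2 selects codewords for which the interference remaining at receiver 1 takes few values. The modulo reduction is borrowed from Tomlinson precoding [8].

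The closest earlier result is that of Lee and Jafar [9], who achieve $3/2$ degrees of freedom with an additional relay node that forwards instantaneously. Our relay is one of the receivers and may have any fixed delay. Timing offsets have also been studied for multiple access [10] and used for interference alignment without cooperation [11]. Our gaps are not optimized and depend on the link gains, so the results are informative mainly at high power.

Section II defines the channel, and Section III proves the main result. Section IV evaluates it for single-path and multipath links. Section V treats the channel without cognition, and Section VI concludes.

## II. Notations and Channel Model

### A. Notations

Logarithms are to base 2, and $x^+=\max(x,0)$. The operations $\lfloor\cdot\rfloor$ and $\bmod$ act coordinatewise. We write $z=e^{-i\omega}$ for the unit delay, and $\int$ without limits for the mean over $\omega\in(-\pi,\pi)$.

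A *filter* is a bounded function $H=\sum_{k\in\mathbb Z}h_kz^k$ with real taps. For real $\tau$, the filter $z^\tau=e^{-i\omega\tau}$ has taps $\operatorname{sinc}(k-\tau)$. It describes a delay of $\tau$ symbols in a band-limited channel sampled at the Nyquist rate. The Hardy space $\mathcal H^2$ consists of the square-summable series in nonnegative powers of $z$.

For block length $n$, let $T(H)=(h_{i-j})_{i,j=1}^n$. Then $\|T(H)\|\le\sup|H|$ and $\|T(H)\|_F^2\le n\int|H|^2$. A sequence of matrices $E$ is *negligible* if $\|E\|_F^2=o(n)$. For any two filters,

$$T(H')T(H)-T(H'H)\quad\text{is negligible.}\tag{1}$$

Indeed, the difference factors through the part of $H$ that leads from $\{1,\dots,n\}$ to its complement. That part has squared Frobenius norm $\sum_k\min(|k|,n)h_k^2=o(n)$.

### B. Channel Model

*Definition 1:* The Gaussian IC-DMS-UDC with filters $H_{jk}$ is

$$\begin{aligned}Y_1&=T(H_{11})X_1+T(H_{12})X_2+T(H_{13})X_3+Z_1,\\ Y_2&=T(H_{21})X_1+T(H_{22})X_2+Z_2,\end{aligned}\tag{2}$$

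where $Z_1,Z_2$ are independent standard Gaussian vectors in $\mathbb R^n$. Put $\Delta=H_{11}H_{22}-H_{12}H_{21}$. The channel is *$\Lambda$-regular* if the moduli of the five filters and of $\Delta$ lie in $[1/\Lambda,\Lambda]$ almost everywhere.

*Definition 2:* Fix an integer $D\ge1$ and powers $P\ge Q\ge1$. The messages $W_1,W_2$ are independent and uniform. A code consists of:

1. Encoders $X_1(W_1)$ and $X_2(W_1,W_2)$ with $\mathbb E\|X_k\|^2\le nP$.
2. Relay functions $X_{3,i}=f_i(Y_{2,1},\dots,Y_{2,i-D})$ with $\mathbb E\|X_3\|^2\le nQ$.
3. Decoders that estimate $W_k$ from $Y_k$, for $k=1,2$.

The Gaussian channel of [1] has $D=1$, $H_{11}=H_{22}=H_{13}=1$, $H_{12}=\sqrt{c_{21}}$ and $H_{21}=\sqrt{c_{12}}$.

*Definition 3:* The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. Two regions are *within $\gamma$ bits* if, whenever $(R_1,R_2)$ lies in either one, $((R_1-\gamma)^+,(R_2-\gamma)^+)$ lies in the other. Put $C=\frac12\log(1+P)$. The number of *degrees of freedom* is the limit of the sum capacity divided by $C$ as $P=Q\to\infty$, with the filters and $D$ fixed.

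Throughout, $c$ denotes a positive constant that depends only on $\Lambda$ and may change from line to line.

## III. The Capacity Region of the Gaussian IC-DMS-UDC to Within a Constant Gap

Let

$$\Phi=\frac{H_{12}}{H_{13}H_{22}}.$$

A relay with no causality constraint could cancel $X_2$ at receiver 1 by applying $-\Phi$. The following prediction problem measures the cost of causality.

Let $U$ be a two-sided white Gaussian sequence of variance $Q$. Obtain $V_1$ and $V_2$ by adding independent white Gaussian noises of unit variance to $\Phi U$ and $U$, respectively. Define

$$\begin{aligned}\sigma_1^2&=\operatorname{Var}(V_{1,0}\mid V_{1,j},\,j<0;\ V_{2,j},\,j\le -D),\\ \sigma_2^2&=\operatorname{Var}(V_{2,0}\mid V_{2,j},\,j<0;\ V_{1,j},\,j<D).\end{aligned}\tag{3}$$

Both are at least 1. We call $G=\log\sigma_2$ the *cooperation gain*.

*Theorem 1:* Let $\mathcal R(G)$ be the set of nonnegative pairs satisfying

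$$R_1\le C,\qquad R_2\le C,\qquad R_1+R_2\le C+G.\tag{4}$$

For every $\Lambda$-regular channel, every $D\ge1$ and all $P\ge Q\ge1$, the capacity region is within $\gamma$ bits of $\mathcal R(G)$, where $\gamma$ depends only on $\Lambda$.

We need two lemmas.

*Lemma 1:* There are filters with

$$A_1\in\mathcal H^2,\ A_1(0)=1,\ B_1\in z^D\mathcal H^2;\qquad A_2\in z^{1-D}\mathcal H^2,\ B_2\in\mathcal H^2,\ B_2(0)=1,\tag{5}$$

such that, almost everywhere,

$$Q|A_k\Phi+B_k|^2+|A_k|^2+|B_k|^2=\sigma_k^2,\qquad k=1,2.\tag{6}$$

They minimize the mean of the left side of (6) subject to (5). Moreover,

$$\log(\sigma_1\sigma_2)=\tfrac12\int\log(1+Q+Q|\Phi|^2).\tag{7}$$

*Proof:* The spectral density matrix of $(V_1,V_2)$ is bounded and is at least the identity. Hence the prediction errors in (3) have the form $A_kV_1+B_kV_2$ with (5), and they have the least variance among such sequences. Each error sequence is white, since an error is orthogonal to a past that contains all earlier errors. Its spectral density is the left side of (6), which proves (6).

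The Wiener–Masani formula [12] states that the log-determinant of the one-step prediction error matrix equals the mean log-determinant of the spectral density. Applied to $(V_{1,i},V_{2,i-D+1})$, it gives (7). ∎

Let $\mathbb B$ be the centered ball of radius $\sqrt n$, in whichever dimension is required. For $\mathcal A\subset\mathbb R^n$, let $N(\mathcal A)=|\{\lfloor x\rfloor:x\in\mathcal A\}|$. Note that $N(\mathcal A\pm\mathcal A')\le2^nN(\mathcal A)N(\mathcal A')$.

*Lemma 2:* If $L$ has $n$ rows and $A$ is an $n\times n$ matrix of determinant 1, then

$$N(L\mathbb B)\le\left[\frac{4\pi e}{n}\left(\|A\|_F^2+\|AL\|_F^2\right)\right]^{n/2}.$$

*Proof:* Every unit cube meeting $L\mathbb B$ lies in $L\mathbb B+\mathbb B\subset\sqrt2\,(I+LL^{\mathsf T})^{1/2}\mathbb B$. This ellipsoid has volume at most $(4\pi e)^{n/2}\det(I+LL^{\mathsf T})^{1/2}$. The determinant equals $\det(AA^{\mathsf T}+(AL)(AL)^{\mathsf T})$. Apply the arithmetic–geometric mean inequality to the eigenvalues of this last matrix. ∎

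Call a set *thin* if $N\le2^{cn}$ for all large $n$. The threshold on $n$ may depend on all parameters, but $c$ depends only on $\Lambda$. We use three facts.

- Sums, differences and translates of thin sets are thin. So are their images under matrices of norm at most $c$.
- By Lemma 2 with $A=I$, the set $c\mathbb B$ is thin. So is $rE\mathbb B$ for negligible $E$ and any fixed $r$, even if $r$ depends on $P$.
- A thin set of *integer* vectors has at most $2^{cn}$ elements, so its image under *any* matrix is thin.

We write $x\doteq y$ if $x-y$ lies in one thin set for all input words under consideration and all noises with $\|Z_k\|^2\le2n$. The probability of this noise event tends to 1.

*Proof of Theorem 1:* Put

$$F=T(A_1)^{-1}T(B_1),\qquad L=T(\Phi)+F.$$

The matrix $T(A_1)$ is lower triangular with unit diagonal, so $F_{ij}=0$ for $j>i-D$. The entries of $F$ may grow exponentially. However, $T(A_1)L$ differs from $T(A_1\Phi+B_1)$ by a negligible matrix. Lemma 2 with $A=T(A_1)$, together with (6), therefore gives

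$$N\big(r\sqrt Q\,L\mathbb B\big)\le(c\,r\,\sigma_1)^n\tag{8}$$

for fixed $r\ge1$ and large $n$.

**Codebook Construction:**

Let $m=\sqrt Q$, $M=\lceil\sqrt P/(2\Lambda^3)\rceil$ and $\mathcal X=\{0,\dots,M-1\}^n$. Then $\log M\ge C-c$.

**Codebook 1:** Draw $\lceil2^{nR_1}\rceil$ words $v$ independently and uniformly from $\mathcal X$.

**Codebook 2:** Partition $\mathcal X$ into *cells* according to the value of $(\lfloor u/m\rfloor,\lfloor Lu\rfloor)$. By (7) and (8), the number $K$ of cells satisfies

$$K\le\big(3\sqrt{P/Q}\big)^n(c\sigma_1)^n\le2^{n(C-G+c)}.$$

Let $\mathcal E$ be the thin integer set in (10) below, which does not depend on the codebooks. A greedy choice gives $\mathcal U_0\subset\mathcal X$ such that the sets $u+\mathcal E$, $u\in\mathcal U_0$, are disjoint and $|\mathcal U_0|\ge M^n/|\mathcal E|^2\ge2^{n(C-c)}$.

The $j$ cells containing the most words of $\mathcal U_0$ contain at least $j|\mathcal U_0|/K$ of them. Hence, if $R_2\le C-c$ or $R_2=0$, there is a codebook $\mathcal U\subset\mathcal U_0$ of rate $R_2$ that meets only

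$$K_2\le2^{n((R_2-G)^++c)}\tag{9}$$

cells.

**Encoding and Transmission:**

Let $v$ and $u$ be the words of $W_1$ and $W_2$. The three inputs are

$$\begin{aligned}X_1&=T(H_{13}H_{22}/\Delta)\,v,\\ X_2&=T(1/H_{22})\,u-T(H_{13}H_{21}/\Delta)\,v,\\ X_3&=\big(F\lfloor Y_2\rfloor\big)\bmod m\ \in[0,m)^n.\end{aligned}$$

They satisfy the power and causality constraints. By (1), for all $u,v\in\mathcal X$ we have $Y_2\doteq u$. Thus there is a thin set $\mathcal E\subset\mathbb Z^n$ such that, on the noise event,

$$\lfloor Y_2\rfloor=u+e,\qquad e\in\mathcal E.\tag{10}$$

In the same way,

$$Y_1':=T(1/H_{13})Y_1\doteq v+T(\Phi)u+X_3.\tag{11}$$

**Decoding:**

Receiver 2 finds the word $u\in\mathcal U$ with $\lfloor Y_2\rfloor\in u+\mathcal E$.

Let $\mathcal I$ be the set of all values of $Y_1'-v$ for $u\in\mathcal U$, $v\in\mathcal X$ and $\|Z_k\|^2\le2n$. Receiver 1 looks for a unique message whose word $v$ satisfies $Y_1'-v\in\mathcal I$.

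**Probability of Error Analysis:**

Appendix A shows that receiver 1 decodes reliably if

$$R_1+(R_2-G)^+\le C-c.\tag{12}$$

No condition is needed if $R_1=0$. Together with the condition on $R_2$, this covers every point of $\mathcal R(G)$ after each rate is reduced by a constant.

**Converse:**

We have $h(Y_k)\le n(C+c)$ and $h(Y_k|W_k)\ge h(Z_k)$. Fano's inequality gives $R_k\le C+c$. It also gives

$$\begin{aligned}n(R_1+R_2)-o(n)&\le I(W_1;Y_1)+I(W_2;Y_1,Y_2|W_1)\\&=h(Y_1)+h(Y_2|Y_1,W_1)-n\log(2\pi e).\end{aligned}\tag{13}$$

Set $\Xi=T(B_2)Y_2-T(A_2)X_3$. By (5), $\Xi_i$ involves $X_{3,j}$ only for $j\le i+D-1$. These inputs are functions of $Y_{2,1},\dots,Y_{2,i-1}$. So $\Xi_i$ equals $Y_{2,i}$ plus a function of earlier coordinates of $Y_2$, and the chain rule gives

$$h(Y_2|Y_1,W_1)=h(\Xi|Y_1,W_1).$$

Subtract from $\Xi$ the vector $T(B_2H_{21})X_1+T(B_2H_{22}/H_{12})(Y_1-T(H_{11})X_1)$, which is a function of $(Y_1,W_1)$. By (1), the result is

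$$\Xi'=-T(A_2+B_2/\Phi)X_3+T(B_2)Z_2-T(B_2H_{22}/H_{12})Z_1+EX,$$

where $X$ stacks the three inputs and $E$ is negligible. By (6), $|A_2+B_2/\Phi|\le c\sigma_2/\sqrt Q$ and $|B_2|\le\sigma_2$. The first three terms therefore have expected energy at most $cn\sigma_2^2$.

Let $S=(I+PEE^{\mathsf T})^{-1/2}$. Then $\|S\|\le1$, $\|SE\|\le P^{-1/2}$ and $-\log\det S=o(n)$. Hence $\mathbb E\|S\Xi'\|^2\le cn\sigma_2^2$, and

$$h(Y_2|Y_1,W_1)\le h(\Xi')=h(S\Xi')-\log\det S\le n(G+c)+o(n).$$

Substitution in (13) gives $R_1+R_2\le C+G+c$. ∎

## IV. Two Special Cases of Theorem 1

### A. Single-Path Links

Let $H_{jk}=h_{jk}z^{\tau_{jk}}$, with nonzero real gains and $|h_{11}h_{22}|\ne|h_{12}h_{21}|$. This channel is regular, with $\Lambda$ independent of the delays. Put

$$a=\left|\frac{h_{12}}{h_{13}h_{22}}\right|,\qquad\theta=\tau_{22}+D+\tau_{13}-\tau_{12}.$$

*Theorem 2:* Let $\theta\notin\mathbb Z$, and define $\lambda>0$ by

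$$\sinh\pi\lambda=\frac{aQ\,|\sin\pi\theta|}{\sqrt{1+Q+a^2Q}}.$$

Then

$$G=\frac12\log\left(1+\frac{Q}{1+a^2Q}\right)+\log\left|\frac{\Gamma(\theta)}{\Gamma(\theta+i\lambda)}\right|.\tag{14}$$

For integer $\theta\ge1$, $G$ is the first term of (14). For integer $\theta\le0$, $G=\frac12\log(1+Q)$.

In particular, for fixed gains and fixed noninteger $\theta$, the sum capacity as $P\ge Q\to\infty$ is

$$\tfrac12\log P+\tfrac14\log Q-\left(\theta-\tfrac12\right)\log\log Q+O(1).\tag{15}$$

*Proof:* For integer $\theta$, the only other sample correlated with $V_{2,0}$ is $V_{1,D-\theta}$. It occurs in the conditioning in (3) exactly when $\theta\ge1$. This settles the integer cases.

Let $\theta\notin\mathbb Z$. The sign of $\Phi$ does not affect (3), so take $\Phi=az^{D-\theta}$. Normalize $V_1$ and $z^DV_2$ to white sequences $\tilde V_1,\tilde V_2$ of unit variance, and put

$$\rho=\frac{aQ}{\sqrt{(1+Q)(1+a^2Q)}}.$$

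The covariance of $A\tilde V_1+B\tilde V_2$ with $A'\tilde V_1+B'\tilde V_2$ is

$$\int\left[\overline{A'}\,(A+\rho z^\theta B)+\overline{B'}\,(B+\rho z^{-\theta}A)\right].$$

By the orthogonality principle, a pair $A,B\in\mathcal H^2$ with $A(0)=1$ gives the prediction error of $\tilde V_1$ provided that:

- $A+\rho z^\theta B$ contains only nonpositive powers of $z$;
- $B+\rho z^{-\theta}A$ contains only negative powers of $z$.

The error variance $\sigma_1^2/(1+a^2Q)$ is then the constant term of $A+\rho z^\theta B$.

Let $t=z/(1+z)$. The inside and outside of the unit circle correspond to $\operatorname{Re}t<\frac12$ and $\operatorname{Re}t>\frac12$. On the circle, $z^\theta=t^\theta(1-t)^{-\theta}$ with principal branches. Consider four solutions of the hypergeometric equation with parameters $(i\lambda,-i\lambda;1-\theta)$:

$$\begin{aligned}f_1&={}_2F_1(i\lambda,-i\lambda;1-\theta;t),\\ f_2&=t^\theta\,{}_2F_1(\theta+i\lambda,\theta-i\lambda;1+\theta;t),\\ g_1&={}_2F_1(i\lambda,-i\lambda;\theta;1-t),\\ g_2&=(1-t)^{1-\theta}\,{}_2F_1(1-\theta+i\lambda,1-\theta-i\lambda;2-\theta;1-t).\end{aligned}$$

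The exponents at $t=\infty$ are $\pm i\lambda$, so all four are bounded near $z=-1$. Consequently $f_1$ and $z^{-\theta}f_2$ are bounded and analytic inside the circle. Likewise $g_1$ and $z^{-\theta}g_2$ are bounded and analytic outside it, with values 1 and 0 at $z=\infty$.

Kummer's connection formulas [13, §15.10(ii)] state that $g_k=p_kf_1+q_kf_2$, where

$$p_1=\frac{\Gamma(\theta)^2}{|\Gamma(\theta+i\lambda)|^2},\qquad q_1=\frac{\Gamma(\theta)\Gamma(-\theta)}{|\Gamma(i\lambda)|^2},$$

$$p_2=\frac{\Gamma(\theta)\Gamma(2-\theta)}{|\Gamma(1+i\lambda)|^2},\qquad q_2=\frac{\Gamma(-\theta)\Gamma(2-\theta)}{|\Gamma(1-\theta+i\lambda)|^2}.$$

By Euler's reflection formula and the choice of $\lambda$,

$$\frac{q_1p_2}{p_1q_2}=\frac{\sinh^2\pi\lambda}{\sin^2\pi\theta+\sinh^2\pi\lambda}=\rho^2.$$

Take $A=f_1$ and $B=\dfrac{q_1}{\rho p_1}z^{-\theta}f_2$. Then

$$A+\rho z^\theta B=g_1/p_1,\qquad B+\rho z^{-\theta}A=\rho z^{-\theta}g_2/p_2.$$

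Both conditions hold, so $\sigma_1^2=(1+a^2Q)/p_1$. Now (7) gives (14).

Finally, $\lambda=(\ln Q)/(2\pi)+O(1)$, and Stirling's formula gives $|\Gamma(\theta+i\lambda)|\sim\sqrt{2\pi}\,\lambda^{\theta-1/2}e^{-\pi\lambda/2}$. With Theorem 1, this proves (15). ∎

As an example, take the channel of [1] with positive gains and $c_{12}c_{21}\ne1$. It has $\theta=1$, and its gain is bounded. Delaying the link from sender 2 to receiver 1 by half a symbol gives $\theta=\frac12$, and (14) becomes

$$G=\frac14\log\frac{(1+Q)(1+Q+c_{21}Q)}{1+c_{21}Q}.$$

*Remark 1:* By [13, §5.8], the second term of (14) equals $\frac12\sum_{k\ge0}\log(1+\lambda^2/(\theta+k)^2)$. It is bounded when $\theta\ge1+\log^2Q$. Thus rates that remain achievable for every $D$ gain only a constant. This excludes any block relaying strategy that tolerates an arbitrary delay.

*Remark 2:* Infinite sinc tails are not needed at a given power. For any other filter $\tilde\Phi$,

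$$|G(\tilde\Phi)-G(\Phi)|\le\int\log\big(1+\sqrt Q\,|\tilde\Phi-\Phi|\big).\tag{16}$$

To see this, multiply $(A_2,B_2)$ by the outer function of modulus $(1+\sqrt Q|\tilde\Phi-\Phi|)^{-1}$, normalize at $z=0$, and use Lemma 1. Then exchange the two filters.

Now weight the taps of $z^\tau$ by $\exp(-(k-\tau)^2/(2\ln^3Q))$ and keep those with $|k-\tau|\le2\ln^2Q$. The weighting smooths the band edge by a Gaussian of width $(\ln Q)^{-3/2}$. The response changes by $O(Q^{-1/2})$, except within $1/\ln Q$ of $\omega=\pm\pi$, where it changes by $O(1)$. By (16), these $O(\log^2Q)$ taps give the same $G$ up to $O(1)$. The achievability proof applies to them even if they create a spectral null, since it uses lower bounds only on $|H_{13}|$, $|H_{22}|$ and $|\Delta|$.

### B. Multipath Links

*Theorem 3:* Fix $D$ and a regular channel in which every link is a finite sum $\sum_lh_lz^{\tau_l}$ with real gains and delays. As $Q\to\infty$, the following holds.

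| Condition on $\Phi$ | $G$ | Degrees of freedom |
|---|---|---|
| Rational in $z$, and $z^{-D}\Phi$ has a pole at 0 | $O(1)$ | $1$ |
| Not rational in $z$ | $\frac14\log Q+O(\log\log Q)$ | $3/2$ |
| Rational in $z$, and $z^{-D}\Phi$ has no pole at 0 | $\frac12\log Q+O(1)$ | $2$ |

The middle case holds whenever the earliest paths of the links satisfy $\tau_{12}-\tau_{22}-\tau_{13}\notin\mathbb Z$, and hence for almost all delays that give a regular channel.

*Proof:* Implied constants here may depend on the channel and on $D$.

Suppose that $\Phi=z^kp/q$ with real polynomials and $p(0)q(0)\ne0$. If $k\ge D$, the pair $(q,-z^kp)/q(0)$ satisfies the constraints on $(A_1,B_1)$ in (5), so $\sigma_1=O(1)$. If $k<D$, the pair $(-z^{-k}q,p)/p(0)$ satisfies those on $(A_2,B_2)$, so $\sigma_2=O(1)$. With (7), this proves the rational cases.

Suppose that $\Phi$ is not rational. We adapt the positivity argument familiar from Padé approximation of Markov functions. Since $\Phi$ is a ratio of finite sums of real powers, it is meromorphic in $\log z$. Near 0, each sum is dominated by its lowest power. So $\Phi$ has finitely many poles in the slit disc

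$$\Omega=\{0<|z|<1,\ |\arg z|<\pi\}$$

and on the two sides of the slit, and it grows at most like a power at 0.

Its jump across the slit at $-x$ is $2i\eta(x)$, where $\eta(x)=\operatorname{Im}\Phi(xe^{i\pi})$. If $\eta$ vanished identically, $\Phi$ would be meromorphic on $\mathbb C\setminus\{0\}$ with power growth at 0 and $\infty$, and hence rational. Thus $\eta$ is a nonzero ratio of finite real sums of powers of $x$. It changes sign finitely often in $(0,1)$.

We can therefore choose a nonzero real polynomial $q$ such that $q\Phi$ is bounded and analytic on $\Omega$ and

$$w(x):=q(-x)\eta(x)\ge0\quad\text{on }(0,1).$$

There are an integer $k\ge0$ and a number $\delta\in(0,\frac12]$ with $w(x)\ge x^k$ on $(0,\delta]$.

Let $A,B\in\mathcal H^2$ have real coefficients, with $|A|,|B|\le1$ and $|A\Phi+B|=O(Q^{-1/2})$ on the circle. Apply Cauchy's theorem to $qA(A\Phi+B)$ on $\Omega$. The circle contributes $O(Q^{-1/2})$, and $qAB$ has no jump across the slit. Therefore

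$$\int_0^1A(-x)^2w(x)\,dx=O(Q^{-1/2}).\tag{17}$$

Let $\hat A$ be the Taylor polynomial of $A$ of degree $d=\lceil\log Q\rceil$. The coefficients of $A$ have modulus at most 1, so $|A-\hat A|\le1/Q$ for $|z|\le\delta$. By (17) and the Cauchy–Schwarz inequality, the polynomial

$$y\mapsto\int_0^yx^k\hat A(-x)\,dx$$

is $O(Q^{-1/4})$ on $[0,\delta]$.

Markov's inequality states that differentiating a polynomial of degree $d'$ multiplies its maximum on $[0,\delta]$ by at most $2d'^2/\delta$. Apply it $j+k+1$ times and evaluate at 0. For each fixed $j$, the $j$th Taylor coefficient of $A$ is then at most $Q^{-1/4}(\log Q)^{O(1)}$ in modulus. The same argument with $1/\Phi$ in place of $\Phi$ gives this bound for $B$.

By (6), we may take $(A,B)=(A_1,B_1)/\sigma_1$, for which $A(0)=1/\sigma_1$. We may also take $(A,B)=z^{D-1}(A_2,B_2)/\sigma_2$, for which the coefficient of $z^{D-1}$ in $B$ is $1/\sigma_2$. Hence

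$$\sigma_1,\sigma_2\ge Q^{1/4}(\log Q)^{-O(1)}.$$

Their product is $O(\sqrt Q)$ by (7), so $G=\frac14\log Q+O(\log\log Q)$.

The degrees of freedom follow from Theorem 1. For the last claim, $\tau_{12}-\tau_{22}-\tau_{13}$ is the leading exponent of $\Phi$ at 0, and a rational function has an integer leading exponent. ∎

## V. Two-Way Destination Cooperation Without Cognition

A reverse link between the receivers can replace the cognition. Consider

$$\begin{aligned}Y_1&=T(H_{11})X_1+T(H_{12})X_2+X_3+Z_1,\\ Y_2&=T(H_{21})X_1+T(H_{22})X_2+X_4+Z_2.\end{aligned}\tag{18}$$

Here $X_k$ depends only on $W_k$ for $k=1,2$. The input $X_3$ is as before, and $X_{4,i}$ is a function of $Y_{1,1},\dots,Y_{1,i-D}$. All four powers equal $P\ge1$. Let $G$ and $G'$ be the cooperation gains of $\Phi=H_{12}/H_{22}$ and $\Phi'=H_{21}/H_{11}$ at $Q=P$.

*Theorem 4:* If the filters are $\Lambda$-regular, with $H_{13}=1$, the capacity region of (18) is within $\gamma$ bits of $\mathcal R(\min(G,G'))$, where $\gamma$ depends only on $\Lambda$. In particular, a regular single-path channel has $3/2$ degrees of freedom if neither $\tau_{12}-\tau_{22}$ nor $\tau_{21}-\tau_{11}$ is an integer.

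*Proof:* The converse of Theorem 1 applies, because $X_4$ is a function of $Y_1$ and its contribution can also be subtracted from $\Xi$. Exchanging the users gives the bound with $G'$.

For achievability, use $J$ blocks of length $n\ge D$, with $J$ fixed as $n\to\infty$. The matrices coupling different blocks are negligible, as in (1). Their contributions lie in thin sets, with $c$ independent of $J$. We describe how receiver 2 helps receiver 1. The other direction is symmetric and runs at the same time.

**Encoding and Transmission:**

In each block the senders choose $v_1,v_2\in\mathcal X$ and transmit $X_1=T(H_{22}/\Delta)v_1$ and $X_2=T(H_{11}/\Delta)v_2$. After block $b$, receiver 2 computes $s(b)=\lfloor L\lfloor Y_2(b)\rfloor\rfloor$. During block $b$ it transmits

$$X_3(b)=\Big(F\lfloor Y_2(b)\rfloor+r_b\big(s(1),\dots,s(b-2)\big)\Big)\bmod M.$$

The $r_b$ are random maps whose values are independent and uniform on $\mathcal X$, in the manner of the relay maps of [14].

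Within a block, (1) gives

$$\lfloor Y_2\rfloor=\lfloor T(H_{21}H_{22}/\Delta)v_1+X_4\rfloor+u(v_2)+e,\tag{19}$$

where $u(v_2)=\lfloor T(H_{11}H_{22}/\Delta)v_2\rfloor$ and $e$ lies in a thin integer set. It also gives $Y_1+T(\Phi)X_4\doteq v_1+T(\Phi)\lfloor Y_2\rfloor+X_3$. So there is a thin set $\mathcal N$, independent of the codebooks and maps, such that on the noise event

$$Y_1(b)+T(\Phi)X_4(b)-v_1(b)-s(b)-r_b\big(s(1),\dots,s(b-2)\big)\in\mathcal N+M\mathbb Z^n.\tag{20}$$

**Codebook Construction:**

Define the cell of $v_2$ by the value of $\lfloor Lu(v_2)\rfloor$. By (7) and (8), there are at most $2^{n(C-G+c)}$ cells. Define the cells of $v_1$ symmetrically.

For user 1, greedily choose at least $2^{n(C-c)}$ words whose translates of $\mathcal N$ are disjoint modulo $M$. Do the same for user 2 with the corresponding set. Then keep words from the most populous cells, as in (9). If each rate is zero or at most $C-c$, codebook 2 meets $K_2\le2^{n((R_2-G)^++c)}$ cells and codebook 1 meets at most $2^{n((R_1-G')^++c)}$ cells.

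**Decoding:**

By (19), given $v_1(b)$ and $X_4(b)$, the vector $s(b)$ lies in a known set of size at most $K_22^{cn}$. Call the resulting pairs $(v_1(b),s(b))$ *admissible*. Receiver 1 knows $X_4$. It finds a sequence of admissible pairs satisfying (20) in all blocks, and outputs the first $J-J_0$ words, where $J_0=\lceil2\log M\rceil+2$. The last $J_0$ blocks carry no messages.

**Probability of Error Analysis:**

Appendix B shows that this succeeds under (12). By symmetry, receiver 2 succeeds if $R_2+(R_1-G')^+\le C-c$. Letting $J\to\infty$ after $n\to\infty$ removes the rate loss $J_0/J$ and proves the first claim. The second follows from the evaluation of $G$ in Theorem 2. ∎

*Remark 3:* Both features of the channel in [1] are needed for its extra half degree of freedom. Without the relay, $X_3=0$ meets the constraint $Q=1$, so Theorem 1 bounds the sum rate by $C+c$. Without cognition, the channel is (18) with $X_4=0$. The converse with the users exchanged then applies with $Q=1$ and gives the same bound.

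## VI. Conclusion

For regular time-invariant links, one prediction error determines the capacity region of the Gaussian IC-DMS-UDC to within a constant. The gain is bounded in the synchronous channel of [1], but for almost all path delays it amounts to half a degree of freedom. The same gain appears in the ordinary interference channel when both receivers cooperate. A gap independent of the link gains is not established here.

## Appendix: Probability of Error Analysis

### A. Theorem 1

On the noise event, receiver 2 is correct by (10), since the sets $u+\mathcal E$ are disjoint.

To bound $N(\mathcal I)$, fix a cell and a word $u_0$ in it. For every $u$ in this cell, (10) gives

$$T(\Phi)u+X_3=Lu+Fe-mk\tag{21}$$

with $e\in\mathcal E$ and $k\in\mathbb Z^n$. By the definition of a cell, $Lu\in Lu_0+\mathbb B$ and $u\in u_0+m\mathbb B$. Since $X_3\in m\mathbb B$, the left side of (21) lies in $T(\Phi)u_0+cm\mathbb B$.

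Because $m\ge1$, it follows that for each $e$ the vector $k$ lies in a fixed translate of $c\mathbb B$. There are thus at most $2^{cn}$ possible pairs $(e,k)$. For each pair, (21) lies in a translate of $\mathbb B$. So each cell contributes a thin set, and (11) gives

$$N(\mathcal I)\le K_22^{cn}.$$

On the noise event, the true word passes the test at receiver 1. Every other word of codebook 1 is uniform on $\mathcal X$ and independent of $Y_1'$. Distinct integer vectors $v$ give distinct values of $\lfloor Y_1'-v\rfloor$, so at most $N(\mathcal I)$ of them pass. The probability that a wrong word passes is at most $2^{nR_1}K_22^{cn}M^{-n}$. By (9), this tends to zero under (12). Hence some fixed codebook has vanishing error probability.

### B. Theorem 4

Let $\nu=\lceil2^{nR_1}\rceil K_22^{cn}$ bound the number of admissible pairs in a block. Under (12), with a large enough constant,

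$$\nu\,N(\mathcal N)M^{-n}\le2^{-n},$$

and in particular $\nu\le M^n$.

Suppose that the noise event holds in every block. Then the true sequence passes the test. Suppose also that a passing sequence has $\hat s(b)=s(b)$ for all $b\le J-J_0$. Its words in those blocks are correct, because the translates of $\mathcal N$ are disjoint modulo $M$. An error therefore requires a passing sequence whose first disagreement $\hat s(b_0)\ne s(b_0)$ occurs at some $b_0\le J-J_0$.

Condition on the messages, the noises, and all values of the random maps used in the actual transmission. This fixes the received signals and the admissible pairs. The unused values of the maps remain independent and uniform.

Fix $b_0$ and a candidate for blocks $b_0,\dots,J$. For each $b\ge b_0+2$, the candidate evaluates $r_b$ at an unused argument. It therefore passes (20) in these blocks independently, each time with probability at most $N(\mathcal N)M^{-n}$. The expected number of passing candidates is at most

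$$\nu^{J-b_0+1}\big(N(\mathcal N)M^{-n}\big)^{J-b_0-1}\le M^{2n}\,2^{-n(J_0-1)}\le2^{-n}.$$

A union bound over $b_0$ and the two receivers shows that the error probability, averaged over the maps, tends to zero. Hence suitable fixed maps exist.

## References

[1] H.-Y. Chu, "On the achievable rate regions for a class of cognitive radio channels: Interference channel with degraded message sets with unidirectional destination cooperation," arXiv:1004.4968, 2010.

[2] H.-Y. Chu and H.-J. Su, "On the capacity region of the cognitive interference channel with unidirectional destination cooperation," arXiv:1102.3763, 2011. See also arXiv:1102.3127.

[3] M. Kazemi and S. Hashemgeloogerdi, "On the cooperative communication over cognitive interference channel," arXiv:1401.7261, 2014. See also M. Kazemi, arXiv:1801.06956.

[4] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806, 2010.

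[5] A. Høst-Madsen and A. Nosratinia, "The multiplexing gain of wireless networks," in *Proc. IEEE ISIT*, 2005.

[6] V. R. Cadambe and S. A. Jafar, "Capacity of wireless networks within o(log(SNR)): The impact of relays, feedback, cooperation and full-duplex operation," arXiv:0802.0534, 2008.

[7] V. M. Prabhakaran and P. Viswanath, "Interference channels with destination cooperation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electron. Lett.*, vol. 7, 1971.

[9] N. Lee and S. A. Jafar, "Aligned interference neutralization and the degrees of freedom of the 2 user interference channel with instantaneous relay," arXiv:1102.3833, 2011.

[10] S. Verdú, "The capacity region of the symbol-asynchronous Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[11] M. Torbatian, H. Najafi and M. O. Damen, "Asynchronous interference alignment," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

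[12] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[13] *NIST Digital Library of Mathematical Functions*, https://dlmf.nist.gov.

[14] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
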